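# How a committed team obtains the truth when the prior is not Gaussian

Claude

*Autonomous unpublished manuscript*

**Significance.** A silent team can make an enemy report honestly by promising to use the report with caution. In a Gaussian world, one fixed level of trust is optimal. We show how trust should vary with a member's own evidence under other priors, when the enemy is sufficiently hostile. We also show that a lone member with no evidence and no coin can do best by accepting a lie.

**Abstract.** A team that commits to its responses can keep the cost its opponent would have paid to hide. Falco computed the value of this commitment for a Gaussian state and Gaussian signals. We keep the squared-error payoffs and allow any prior with finite variance. For arbitrary private signals in any dimension, we reduce recovery of the whole cost of total concealment to bounds on solutions of one linear equation. A uniform bound is sufficient, and the same bound in mean square is necessary. For a scalar state and equally precise Gaussian signals, the Gaussian value is the true value exactly when the prior has a Gaussian component of a specified variance. Every other prior lets the team do strictly better. In the same setting we find the exact hostility threshold for full recovery in two classes of symmetric priors, which include the uniform law and Gaussian scale mixtures. An intermediate range of hostility remains open. Finally, we determine the best deterministic rule for one uninformed member, a problem Falco left open, for every even, positive, continuously differentiable log-concave prior density.

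---

"Trust, but verify," says the proverb. It does not say how much trust a given piece of evidence should buy. This paper studies that question for a team whose only common source of news is its enemy.

Picture several lookouts who cannot talk, each with a blurred view of the situation. An intruder sees the situation exactly and reacts in public. It can mislead the lookouts, but only by leaving its own best course. Falco (1) showed that they can obtain an honest reaction by announcing that they will use it cautiously. With a Gaussian state and Gaussian signals, a linear rule is optimal, possibly with added noise. This is the *witness paradox*, Theorem 4 of (1).

Under that rule, a lookout gives the report the same weight whatever it has seen itself. We construct rules in which the weight depends on the lookout's own evidence, and give conditions under which they are optimal among all rules.

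The results address the two open problems named in the main text of (1): when the concealment bound is tight, and how one uninformed member should act without a coin. Table 1 summarizes the advance.

**Table 1. What changes relative to the Gaussian solution.**

| Question | Main text of (1) | This paper |
|---|---|---|
| When is the whole cost of total concealment recovered? | Exact threshold for a scalar Gaussian prior | A sufficient and a necessary condition for any prior, signals and dimension; exact thresholds for two classes of scalar priors with Gaussian signals |
| When is the Gaussian value optimal, given Gaussian signals? | For the Gaussian prior; an upper bound for others | Exactly when the prior has a specified Gaussian component |
| What can one uninformed member do without a coin? | Strictly worse than with one | Optimal rule and value for smooth, positive, even log-concave priors |

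### The witness game

**Definition 1 (Quadratic witness game).** A state $\varphi\in\mathbb R^d$ has prior $P$, with mean zero and $0<\sigma^2=\mathbb E|\varphi|^2<\infty$. The witness sees only $\varphi$ and makes a public report $q\in\mathbb R^d$. Its randomization is independent of the members' signals given $\varphi$. Member $i\in\{1,\dots,N\}$ chooses $a_i\in\mathbb R^d$ by a measurable rule that uses $q$, a private signal $x_i$ and a private coin. The loss per member is

$$L(q,\varphi)=\frac1N\sum_i\mathbb E\big[\,|a_i-\varphi|^2\mid q,\varphi\big].$$

The team announces its rules, and the witness then maximizes $L(q,\varphi)-r|q-\varphi|^2$. Here $r=1/\rho$, and $\rho>1$ is the *hostility*. The committed loss $\ell^*$ is the infimum of $\mathbb EL(Q,\varphi)$ over rules and over reports $Q$ that are almost surely best responses.

For $d=1$ these are the payoffs in Theorem 4 of (1), where $q=w/k$ and $\rho=2\psi N/(\kappa k^2)$. As there, ties favor the team.

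Write $b_i=\mathbb E[\varphi\mid x_i]$. Let $L_0(\varphi)$ be the loss when every member plays $b_i$, and put $m=\mathbb EL_0(\varphi)$. If the witness could commit to a channel, it would earn the *concealment bound*

$$\underline\ell=\sup_{Q\in L^2}\Big[\frac1N\sum_i\mathbb E\big|\varphi-\mathbb E[\varphi\mid x_i,Q]\big|^2-r\,\mathbb E|Q-\varphi|^2\Big].$$

As in (1), this bounds the team's loss:

$$\ell^*\ \ge\ \underline\ell\ \ge\ m-r\sigma^2. \tag{1}$$

Indeed, a best response $Q^*$ satisfies $L(Q^*,\varphi)\ge L(Q,\varphi)-r|Q-\varphi|^2$ for every $Q$, and no rule beats the conditional mean. The choice $Q=0$ gives the second inequality.

**Definition 2 (Full recovery).** *Full recovery* holds if $\ell^*=m-r\sigma^2$.

In that case total concealment is an optimal channel for the witness, the concealment bound is tight, and the team keeps the entire hiding cost $r\sigma^2$.

### What existing theory already explains

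For $P=\mathcal N(0,\sigma^2)$ and Gaussian signals of precision $\gamma$, Falco proved that $\ell^*$ equals

$$\ell_G=\frac{u^*}{1+\gamma u^*}-ru^*,\qquad u^*=\min\Big\{\sigma^2,\ \frac{\sqrt\rho-1}{\gamma}\Big\}.$$

Full recovery then holds exactly when $\sqrt\rho\ge1+\gamma\sigma^2$. The linear rules in Theorem 6 of (1) give $\ell^*\le\ell_G$ for every prior with that variance. That paper also reports tests for finite games and some non-Gaussian sufficient classes in a supplement. We have not seen the supplement, and special cases of our sufficient conditions may overlap with it.

Several ingredients have precedents in economics. A receiver can gain by committing to underuse manipulable data (2), noise can provide incentives under quadratic loss (3), and optimal tests can induce falsification (4). The concealment bound is a relative of Wasserstein robust estimation, where Gaussian nominal laws lead to affine estimators (5).

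Our tools are also classical. The connection between Gaussian risk and differential operators is due to Stein and Brown (6, 7), and ground states appear in minimax estimation (8). We use Stein kernels (9, 10). Our eigenvalue estimate is akin to transport–information inequalities (11) and to correlation inequalities for even potentials (12). The deterministic problem uses a symmetrization of Pólya–Szegő type (13).

## Results

### Trust that depends on evidence

A *trust kernel* is a family of square-integrable $d\times d$ matrices $t_i(x_i)$ such that

$$\frac1N\sum_i\mathbb E\big[t_i^{\top}(\varphi-b_i)\mid\varphi\big]=\varphi\quad\text{almost surely.} \tag{2}$$

**Theorem 1 (Trust kernels).** Consider any quadratic witness game.

(a) Suppose a trust kernel satisfies $\|t_i\|_{\rm op}\le c_i$, for constants with $\frac1N\sum_ic_i^2\le\rho$. Then full recovery holds. After enlarging the $c_i$ to give equality, the value is attained by an honest witness and the rules

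$$a_i=b_i+r\,t_iq+r\sqrt{c_i^2|q|^2-|t_iq|^2}\;\zeta_i, \tag{3}$$

where $\zeta_i$ is a fixed unit vector multiplied by a private fair sign.

(b) If full recovery holds, some trust kernel satisfies $\frac1N\sum_i\mathbb E|t_i\xi|^2\le\rho$ for every unit vector $\xi$. Moreover, $L_0(\varphi)\ge r|\varphi|^2$ almost surely.

*Proof.* (a) Expanding the square and using Eq. 2 gives

$$L(q,\varphi)=L_0(\varphi)-2r\,q\cdot\varphi+r|q|^2. \tag{4}$$

Every report therefore pays the witness $L_0(\varphi)-r|\varphi|^2$. Honesty is a best response and yields loss $m-r\sigma^2$, which is optimal by Eq. 1.

(b) By Eq. 1, no channel pays the witness more than $m-r\sigma^2$. For a bounded function $\eta(\varphi)$, put

$$\mu=\mathbb E[\eta\varphi],\qquad C_i=\mathbb E[\eta(\varphi-b_i)\mid x_i],\qquad \bar\eta_i=\mathbb E[\eta\mid x_i].$$

If $\mu\ne0$, let the witness report $\pm\epsilon\mu$ with probabilities $(1\pm\epsilon\eta)/2$. Then $\mathbb E|Q-\varphi|^2=\sigma^2-\epsilon^2|\mu|^2$, while member $i$'s Bayes risk falls by $\epsilon^2\mathbb E[|C_i|^2/(1-\epsilon^2\bar\eta_i^2)]$. Letting $\epsilon\to0$ gives

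$$|\mu|^2\le\rho\,\frac1N\sum_i\mathbb E|C_i|^2 .$$

This also holds when $\mu=0$. Hence $(C_i)_i\mapsto\mu$ is a well-defined linear map of norm at most $\sqrt\rho$, on a subspace of the Hilbert space $\bigoplus_iL^2(x_i;\mathbb R^d)$ with the averaged norm.

Extend it to the closure, and by zero on the orthogonal complement. Its adjoint has the form $\xi\mapsto(t_i\xi)_i$ and obeys the stated bound. For every bounded $\eta$,

$$\mathbb E[\eta\varphi]=\frac1N\sum_i\mathbb E[t_i^\top C_i]=\frac1N\sum_i\mathbb E\big[\eta\,t_i^\top(\varphi-b_i)\big],$$

which is Eq. 2.

For the last claim, take $0\le\eta\le1$. Let the witness report $\varphi$ with probability $\epsilon\eta$ and $0$ otherwise. Even if members are told which case occurred, it earns

$$\mathbb E\big[(1-\epsilon\eta)(L_0-r|\varphi|^2)\big]-\frac{\epsilon^2}N\sum_i\mathbb E\frac{|C_i|^2}{1-\epsilon\bar\eta_i}.$$

Thus $\mathbb E[\eta(L_0-r|\varphi|^2)]\ge0$ for every such $\eta$. ∎

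The Gaussian threshold turns out to be sufficient for every strongly log-concave prior, in any dimension. The contributions of unequal members add.

**Corollary 1 (Log-concave team).** Let $x_i\mid\varphi\sim\mathcal N(\varphi,I/\gamma_i)$. Suppose $P$ has a density $p$ such that $p(\varphi)e^{\alpha|\varphi|^2/2}$ is log-concave, where $\alpha>0$. Full recovery holds if

$$\frac1\rho\le S:=\frac1N\sum_i\Big(\frac{\alpha}{\alpha+\gamma_i}\Big)^2 .$$

For $P=\mathcal N(0,I/\alpha)$, this condition is also necessary.

*Proof.* Fix a member, drop its index, and let $f$ be the density of its signal. Then $\nabla\log f=\gamma(b-x)$. The Brascamp–Lieb inequality (14) gives $\operatorname{Cov}(\varphi\mid x)\preceq I/(\alpha+\gamma)$, so

$$-\nabla^2\log f=\gamma I-\gamma^2\operatorname{Cov}(\varphi\mid x)\succeq\frac{\alpha\gamma}{\alpha+\gamma}I .$$

By Corollary 2.4 of (10), a centered density with $-\nabla^2\log f\succeq\epsilon I$ has a *Stein kernel* of operator norm at most $1/\epsilon$. This is a symmetric matrix field $\tau$ with $\int xh\,f=\int\tau\nabla h\,f$ for all smooth compactly supported $h$.

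Take $h$ to be the conditional density of $x$ given $\varphi$, divided by $f$ and multiplied by a cutoff. Without the cutoff, $\nabla\log h=\gamma(\varphi-b)$. Since $\tau$ is bounded, the cutoff can be removed for almost every $\varphi$, giving

$$\mathbb E[\gamma\tau(x)(\varphi-b)\mid\varphi]=\varphi. \tag{5}$$

Put $\bar c_i=1+\gamma_i/\alpha$, so that $\|\gamma_i\tau_i\|_{\rm op}\le\bar c_i$. Then $t_i=\gamma_i\tau_i/(S\bar c_i^2)$ is a trust kernel. Its bounds $1/(S\bar c_i)$ have mean square $1/S$, so Theorem 1(a) applies.

For the Gaussian converse, take the kernel from Theorem 1(b), pair Eq. 2 with $(\xi\cdot\varphi)\xi$, and take expectations. By Cauchy–Schwarz,

$$\frac1\alpha=\frac1N\sum_i\frac{\mathbb E[\xi^\top t_i\xi]}{\alpha+\gamma_i}\le\frac{\sqrt{\rho S}}\alpha .\qquad∎$$

### The witness paradox for a general prior

Now let $d=1$ and $x_i\mid\varphi\sim\mathcal N(\varphi,1/\gamma)$, with $0<\gamma<\infty$. This is the setting of Theorem 4 of (1), with an arbitrary prior. The signal density $f$ has Stein kernel

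$$\tau(x)=\frac1{f(x)}\int_x^\infty yf(y)\,dy .$$

Write $\|\tau\|_2^2=\int\tau^2f$ and $\|\tau\|_\infty=\sup\tau$.

Call an even prior density $p$ *light* if $t\mapsto p(\sqrt t)$ is log-concave on $(0,\infty)$, and *heavy* if this function is positive and log-convex. Light priors include the uniform law, densities proportional to $e^{-|\varphi|^k}$ with $k\ge2$, and the bimodal density proportional to $e^{-(\varphi^2-1)^2}$. Heavy priors include all mixtures of centered Gaussian densities with finite total variance. A heavy prior has a tail precision

$$\alpha_\infty=\lim_{\varphi\to\infty}\frac{-2\log p(\varphi)}{\varphi^2}\in[0,\infty).$$

**Theorem 2 (General witness paradox).** In this setting, let $\rho>1$.

(a) *The Gaussian value.* We have $\ell^*=\ell_G$ if and only if $P$ is the convolution of $\mathcal N(0,u^*)$ with a probability measure. Otherwise $\ell^*<\ell_G$.

(b) *Full recovery.* It holds if $\sqrt\rho\ge\gamma\|\tau\|_\infty$. If the support of $P$ has a limit point, it fails when $\sqrt\rho<\gamma\|\tau\|_2$.

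(c) *Exact thresholds.* For a light prior, full recovery holds if and only if

$$\sqrt\rho\ge\gamma\|\tau\|_2 .$$

For a heavy prior, it holds if and only if

$$\sqrt\rho\ge\gamma\|\tau\|_\infty=1+\gamma/\alpha_\infty ,$$

and so never if $\alpha_\infty=0$. In both classes, whenever it holds, the value is attained with an honest witness.

*Proof idea.* Stein's identity turns the witness's indifference into a Riccati equation. For (a), a function separating the signal law from the relevant Gaussian mixtures gives a profitable perturbation of the linear rule. For (b), analyticity forces the members' average trust kernel to equal $\gamma\tau$. For a light prior, we solve the Riccati equation with a Schrödinger ground state. Symmetry then lets the mean square of $\tau$ replace its supremum (*SI Appendix*, sections S1 to S4). ∎

A Gaussian prior is both light and heavy, so Theorem 2 recovers Falco's value and threshold. In general $\gamma\int\tau f=1+\gamma\sigma^2$, and $\tau$ is constant only for a Gaussian prior. Every other light or heavy prior therefore has a strictly higher threshold than the Gaussian of the same variance.

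For example, mix two centered Gaussians with variances $0<v_1<v_2$. The Gaussian value is correct exactly when $\sqrt\rho\le1+\gamma v_1$. Full recovery holds exactly when $\sqrt\rho\ge1+\gamma v_2$, however small the weight on the wider component.

### Commitment without a coin

Take $N=d=1$ and suppose the member has no signal. With a coin, its loss is $(1-r)\sigma^2$, by Theorem 1 with $t=1$. Without one it must choose a function $a=A(q)$. Falco showed that this is strictly worse under a full-support prior and left the best such function open.

Define

$$z_*=(1-r)^{-1/2},\qquad K(z)=\Big(z-\sqrt{r(z^2-1)}\Big)^2\quad(1\le z\le z_*).$$

Let $\mathcal S$ be the set of Lipschitz functions on $[0,\infty)$ with $s(0)=0$ and $1\le s'\le z_*$.

**Theorem 3 (Best deterministic rule).** Let $\rho>1$, and let the prior density $p$ be even, positive, continuously differentiable and log-concave. Exactly one $s\in\mathcal S$ satisfies

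$$-s(\varphi)^2K'(s'(\varphi))\,p(\varphi)=2\int_\varphi^\infty sK(s')\,p\quad\text{for almost every }\varphi>0. \tag{6}$$

The least loss of a deterministic rule is $J(s)=2\int_0^\infty s^2K(s')\,p$. It is attained by the odd rule whose graph is traced, for $\varphi\ge0$, by

$$q=\varphi-s\Big(s'-\sqrt{\rho(s'^2-1)}\Big),\qquad a=\varphi-s\Big(s'-\sqrt{r(s'^2-1)}\Big). \tag{7}$$

Against this rule, $q(\varphi)$ is the witness's unique best response. It is strictly increasing, and $0<q(\varphi)<\varphi$ for $\varphi>0$. Finally,

$$(1-r)\sigma^2<J(s)<\tfrac14\big(1+\sqrt{1-r}\big)^2\sigma^2,$$

where the right side is the loss of the best affine rule.

*Proof idea.* Write the witness's value as $(1-r)s^2$. The envelope condition bounds the member's squared error below by $s^2K(s')$. Symmetrization reduces the problem to minimizing $J$ on $\mathcal S$. Convexity in logarithmic variables identifies the minimizer, which turns out to be implementable (*SI Appendix*, section S5). ∎

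The report still reveals the state, but it is false at every state except the mean.

### Robust commitment

The rules attaining full recovery above satisfy Eq. 4 and leave the witness indifferent. The trust discount of (1) extends to them. Let each member follow its rule with probability $1-\epsilon$ and play $b_i$ otherwise. The witness then earns

$$L_0(\varphi)-(1-\epsilon)r|\varphi|^2-\epsilon r|q-\varphi|^2 .$$

Honesty becomes its unique best response, and the loss rises by $\epsilon r\sigma^2$.

### Scope and open questions

All results assume additive squared-error losses, a quadratic cost of lying and a noiseless report. For a non-Gaussian prior, we do not determine $\ell^*$ in the range where neither the Gaussian value nor full recovery applies. There we prove only $m-r\sigma^2<\ell^*<\ell_G$. The exact recovery threshold for general asymmetric priors also remains open. Theorem 3 characterizes its rule by an equation with a unique solution, without giving a closed form.

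## Discussion

*For an engineer*, Eq. 3 is a design rule. With a scalar state and Gaussian sensors, an agent can compute its trust $r\gamma\tau(x)$ from the distribution of its own readings. Under a heavy prior above the threshold, it should trust the opponent at least as much when its own reading is more extreme.

*For an economist*, the mean and variance of the state do not determine the value of commitment. In the setting of Theorem 2, no prior of a given variance is worse for the team than the Gaussian. Yet a rare component with large variance can prevent full recovery, because the witness then prefers not to conceal everything.

## Materials and Methods

All results are proved analytically, and none relies on computation. Outside results are stated where they are used. The remaining proofs follow.

## SI Appendix

In sections S1 to S4, we rescale states, signals, reports and actions by $\sqrt\gamma$, so that $\gamma=1$. This leaves $r$ unchanged. Write $b(x)=\mathbb E[\varphi\mid x]=x+f'(x)/f(x)$, and write $\mathbb E_\varphi$ for expectation over $x\sim\mathcal N(\varphi,1)$.

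### S1. Making the witness indifferent

**Lemma S1.** Suppose each member's action has mean $x+g_q(x)$ and variance $v_q(x)\ge0$. For each $q$, let $g_q$ be $C^1$ and $v_q$ be bounded. Suppose

$$g_q^2+2g_q'+v_q=W(x)+r(x-q)^2 \tag{8}$$

for a function $W=O(1+x^2)$ that does not depend on $q$. Then the witness is indifferent among all reports, and honesty gives loss $1+r+\int Wf$.

*Proof.* Fix $q$ and put $G=g^2+2g'=O(1+x^2)$. For a smooth cutoff $\chi$,

$$\int g^2\chi^2=\int G\chi^2+4\int g\chi\chi'\le\int G\chi^2+\tfrac12\int g^2\chi^2+8\int\chi'^2 .$$

Hence $\int_n^{n+1}g^2=O(1+n^2)$. Both $g^2$ and $g'=(G-g^2)/2$ are therefore integrable against every Gaussian density. Stein's identity $\mathbb E_\varphi[(x-\varphi)g]=\mathbb E_\varphi g'$ (6) now gives

$$L(q,\varphi)=1+\mathbb E_\varphi[g^2+2g'+v]=1+r+\mathbb E_\varphi W+r(q-\varphi)^2.\qquad∎$$

### S2. Proof of Theorem 2(a)

Put $z=1/(1+u^*)\ge\sqrt r$ and $\mu=r-r^2/z^2\ge0$. Falco's linear rule has

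$$g_q=-zx+rq/z,\qquad v_q=\mu q^2 .$$

It satisfies Eq. 8 with $W_0=(z^2-r)x^2-2z$. Its loss is $(1-z)^2+(z^2-r)\sigma^2=\ell_G$.

Suppose $\varphi=Q+Z$ in law, with $Z\sim\mathcal N(0,u^*)$ independent of $Q$. The witness can draw $Q$ given $\varphi$, so $\underline\ell\ge u^*/(1+u^*)-ru^*=\ell_G$. Hence $\ell^*=\ell_G$.

Now suppose there is no such decomposition. Let $n_q$ be the density of $\mathcal N(rq/z^2,1/z)$, so that $g_q=n_q'/n_q$. We claim that some bounded continuous $w$, with $\bar w_q=\int wn_q$, and some constant $C_0$ satisfy

$$\int wf<0,\qquad \mu q^2+\epsilon\bar w_q\ge-C_0\epsilon^2\quad\text{for all }q\text{ and }\epsilon>0. \tag{9}$$

*Case $z=\sqrt r$.* Here $n_q$ is the density of $\mathcal N(q,1+u^*)$. Mixtures of these laws form a convex set. It is weakly closed, because tightness of the mixtures implies tightness of the mixing measures. If it contained $f$, dividing characteristic functions would give the excluded decomposition. Separation therefore yields a bounded continuous $w$ with $\int wf<0\le\bar w_q$ for all $q$.

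*Case $z>\sqrt r$.* Here $u^*=\sigma^2$, so $P$ is not Gaussian and $f\ne n_0$. Choose a bounded continuous $w$ with $\int wf<0=\bar w_0$. Since $w$ is bounded, $|\bar w_q|\le C_1|q|$ for some $C_1$. Since $\mu>0$, completing the square proves Eq. 9.

Define

$$j_q(x)=\frac1{2n_q(x)}\int_{-\infty}^x(w-\bar w_q)\,n_q .$$

The integral over the whole line is zero, so we may estimate it using the smaller Gaussian tail. This gives $|j_q|\le B:=\|w\|_\infty\sqrt{\pi/(2z)}$. Also, $2(j_q'+g_qj_q)=w-\bar w_q$.

Put $C=C_0+B^2$. Replace $g_q$ by $g_q+\epsilon j_q$, and use the variance

$$v_q=\mu q^2+\epsilon\bar w_q+\epsilon^2(C-j_q^2),$$

which is nonnegative by Eq. 9. Then Eq. 8 holds with $W=W_0+\epsilon w+C\epsilon^2$. The loss is $\ell_G+\epsilon\int wf+C\epsilon^2$, which is below $\ell_G$ for small $\epsilon$. ∎

### S3. Proof of Theorem 2(b)

Since $(\tau f)'=-xf$, a bounded $\tau$ satisfies Eq. 5. Theorem 1(a) gives sufficiency.

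Suppose full recovery holds. Averaging the functions supplied by Theorem 1(b) gives $t$ with $\int t^2f\le\rho$ and $\mathbb E_\varphi[t(\varphi-b)]=\varphi$ for $P$-almost every $\varphi$. We show that $t=\tau$.

Let $n$ be the standard normal density. Jensen's inequality gives $f\ge e^{-\sigma^2/2}n$, so $t\in L^2(n)$. It also gives

$$e^{(b-x)^2/2}\le\mathbb E\big[e^{(\varphi-x)^2/2}\mid x\big]=\frac1{\sqrt{2\pi}f(x)},$$

so $(b-x)^2\le x^2+\sigma^2$. Consequently

$$F(\zeta)=\int\big[t(x)(\zeta-b(x))-x\big]e^{\zeta x}n(x)\,dx$$

is entire. It vanishes on the support of $P$, which has a limit point, so it vanishes identically.

Taking $\zeta$ imaginary and using Fourier uniqueness gives $-(tn)'=(tb+x)n$ as distributions. Since $(f/n)'=bf/n$, this says $(tf)'=-xf$. Thus $tf-\tau f$ is constant. The constant is zero, because $tf$ is integrable and $\tau f\to0$ at infinity. Hence $\|\tau\|_2^2\le\rho$. ∎

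### S4. Proof of Theorem 2(c)

**Lemma S2.** On $x>0$, both $\beta(x)=b(x)/x$ and $\tau(x)$ are nonincreasing for a light prior and nondecreasing for a heavy prior. In the heavy case, $\beta(x)\to1/(1+\alpha_\infty)$.

*Proof.* We use a standard total-positivity argument (15). Put $\tilde p(y)=p(y)e^{-y^2/2}$ and

$$T(y)=\int_y^\infty u\,\tilde p(u)\,du=\tfrac12\int_0^\infty\tilde p\big(\sqrt{y^2+t}\big)\,dt .$$

By evenness and Fubini's theorem,

$$\beta(x)=\frac{\int_0^\infty T(y)\cosh(xy)\,dy}{\int_0^\infty\tilde p(y)\cosh(xy)\,dy}.$$

For $0<y<y'$, the quantity $\Delta=T(y)\tilde p(y')-T(y')\tilde p(y)$ is nonnegative in the light case and nonpositive in the heavy case. The derivative $\beta'(x)$ has the sign of

$$\iint_{0<y<y'}\Delta\,\cosh(xy)\cosh(xy')\,\big[y\tanh(xy)-y'\tanh(xy')\big]\,dy\,dy' .$$

The bracket is negative, which proves the claim about $\beta$. The claim about $\tau$ follows from

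$$\frac{d}{dt}\log f(\sqrt t)=\frac{\beta(\sqrt t)-1}2,\qquad\tau(x)=\frac12\int_0^\infty\frac{f(\sqrt{x^2+t})}{f(x)}\,dt .$$

In the heavy case, the slope of $\log p(\sqrt t)$ increases to $-\alpha_\infty/2$. Hence $T/\tilde p$ increases to $1/(1+\alpha_\infty)$. As $x\to\infty$, the normalized weights $\tilde p(y)\cosh(xy)$ leave every bounded set, so $\beta$ has the same limit. ∎

**Heavy priors.** Put $\lambda=\alpha_\infty/(1+\alpha_\infty)$. Lemma S2 gives $-f'\ge\lambda xf$ for $x>0$, and hence $\|\tau\|_\infty\le1/\lambda$. By part (b), full recovery holds if $\sqrt\rho\ge1/\lambda$.

Conversely, dominated convergence gives $L_0(\varphi)/\varphi^2\to\lambda^2$. The prior has unbounded support, so by Theorem 1(b) full recovery requires $r\le\lambda^2$. If $\|\tau\|_\infty$ is finite, applying this at $\sqrt\rho=\|\tau\|_\infty$ gives $\|\tau\|_\infty\ge1/\lambda$. Thus $\|\tau\|_\infty=1/\lambda$ in all cases.

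**Light priors.** Necessity follows from part (b). Assume $\rho\ge\|\tau\|_2^2$.

*Step 1: The rule.* Define

$$V=4(\sqrt f)''/\sqrt f=(b-x)^2+2(b'-1).$$

Lemma S2 and $b'=\operatorname{Var}(\varphi\mid x)$ give $0\le b'\le\beta\le\beta(0+)<\infty$. Also, $\beta<1$ somewhere, since $f$ is integrable. Thus $V=O(1+x^2)$, and $V\ge cx^2-C$ for some $c>0$.

A Schrödinger operator whose continuous potential tends to $+\infty$ has a simple lowest eigenvalue with a strictly positive eigenfunction (16, Theorem XIII.47). Apply this to

$$-4\frac{d^2}{dx^2}+V-2hx .$$

Call the eigenvalue $-\Lambda(h)$ and the $L^2$-normalized eigenfunction $\Psi_h$. It lies in the form domain, so $\Psi_h'$ and $x\Psi_h$ are in $L^2$. Because the eigenvalue is simple, $\Lambda$ and $\Psi_h$ depend continuously on $h$.

For the report $q$, take $h=rq$ and

$$g_q=2\Psi_h'/\Psi_h,\qquad v_q=rq^2-\Lambda(rq).$$

Then $g_q^2+2g_q'=4\Psi_h''/\Psi_h=V-2hx+\Lambda(h)$, so Eq. 8 holds with $W=V-rx^2$. Stein's identity gives $L_0(\varphi)=1+\mathbb E_\varphi V$. Lemma S1 therefore yields Eq. 4 and full recovery, provided $v_q\ge0$. It suffices to prove

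$$\Lambda(h)\le h^2\|\tau\|_2^2. \tag{10}$$

We have $\Psi_0=\sqrt f$ and $\Lambda(0)=0$. By reflection we may assume $h>0$.

*Step 2: The ground state shifts mass to the right.* Put $\omega=\Psi_h/\sqrt f$. Then $\int\omega^2f=1$ and

$$4(f\omega')'=(\Lambda-2hx)f\omega. \tag{11}$$

The function $\sqrt f\,\omega'=\Psi_h'-\frac12(b-x)\Psi_h$ is in $L^2$, so $f\omega'$ is integrable. By Eq. 11, $f\omega'$ first increases and then decreases. It must therefore vanish at both infinities and be positive between them. Hence $\omega$ is increasing.

*Step 3: It also shifts mass away from zero.* For $x\ge0$, put $\omega_\pm(x)=\omega(x)\pm\omega(-x)$. Since $f$ is even, Eq. 11 gives

$$4(f\omega_+')'=f\omega_+\Big(\Lambda-2hx\,\frac{\omega_-}{\omega_+}\Big).$$

By Step 2, $\omega(x)/\omega(-x)$ increases from $1$, so $\omega_-/\omega_+$ is nonnegative and increasing. The factor in parentheses is therefore decreasing. As $f\omega_+'$ vanishes at $0$ and at infinity, it is nonnegative.

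Both $\omega_+$ and $\omega_-$ are thus nonnegative and nondecreasing. So is $\omega(x)^2+\omega(-x)^2=(\omega_+^2+\omega_-^2)/2$. The function $\tau^2$ is even, bounded and nonincreasing in $|x|$. Chebyshev's inequality for oppositely ordered functions gives

$$\int\tau^2\omega^2f\le\int\tau^2f .$$

*Step 4: The eigenvalue bound.* Multiply Eq. 11 by $\omega$, integrate by parts, and use $xf=-(\tau f)'$. The boundary terms $f\omega\omega'$ and $\tau f\omega^2$ are integrable, so they vanish along suitable sequences. We obtain

$$\Lambda=2h\int x\omega^2f-4\int\omega'^2f=\int\big(4h\tau\omega\omega'-4\omega'^2\big)f\le h^2\int\tau^2\omega^2f .$$

Step 3 now proves Eq. 10. ∎

### S5. Proof of Theorem 3

Put $c=\sqrt r$ and $k(z)=z-c\sqrt{z^2-1}$. On $[1,\infty)$, the function $k$ is positive and strictly convex, with its minimum $\sqrt{1-r}$ at $z_*$. Extend $K$ by the constant $1-r$ beyond $z_*$. Then $K$ is convex and nonincreasing, $K\le1$, and $K\le k^2$. On $(1,z_*)$ we have $K''>0$, and $K'$ increases from $-\infty$ to $0$.

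*Step 1: A bound for every rule.* Let $A$ be a rule against which best responses exist almost surely, and put

$$u(\varphi)=\frac1{1-r}\sup_q\big[(\varphi-A(q))^2-r(\varphi-q)^2\big].$$

The function $u-\varphi^2$ is a supremum of affine functions. It is finite almost everywhere, hence everywhere. So $u$ is strictly convex and has a minimizer $\varphi_0$. The honest report shows that $u\ge0$.

At a point of differentiability, let $q$ be a best response, with error $e=\varphi-A(q)$ and lie $l=\varphi-q$. The envelope condition gives

$$(1-r)u=e^2-rl^2,\qquad(1-r)\,u'/2=e-rl. \tag{12}$$

Eliminating $l$ yields $(e-u'/2)^2=r\,(u'^2/4-u)$. With $s=\sqrt u$, it follows that $|s'|\ge1$ and $|e|\ge s\,k(|s'|)$ almost everywhere. The loss is therefore at least $\int_{\mathbb R}s^2K(|s'|)\,p$.

Replace $s$ by $\big|\int_{\varphi_0}^\varphi\min\{|s'|,z_*\}\big|$. This does not increase $s$ and leaves $K(|s'|)$ unchanged. We may thus assume $s(\varphi_0)=0$ and $1\le|s'|\le z_*$.

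*Step 2: Symmetrization.* For $y>0$, let $\varphi_-<\varphi_+$ solve $s=y$. Write $p_\pm=p(\varphi_\pm)$ and $z_\pm=|s'(\varphi_\pm)|$. Let $M(y)=P([\varphi_-,\varphi_+])$, and define $\nu(y)$ by $P([-\nu,\nu])=M$. The inverse $\tilde s$ of $\nu$ is locally Lipschitz, and its slope $\tilde z$ satisfies

$$M'=\frac{p_+}{z_+}+\frac{p_-}{z_-}=\frac{2p(\nu)}{\tilde z}.$$

Let $F$ be the distribution function of $P$. Log-concavity makes $p\circ F^{-1}$ concave, and evenness makes it symmetric about $1/2$. Applying this to the two tail masses gives $p_++p_-\le2p(\nu)$.

Hence $\tilde z\ge(p_++p_-)/M'$. The right side is the mean of $z_\pm$ with weights $p_\pm/(z_\pm M')$, so $\tilde z\ge1$. Jensen's inequality gives

$$\frac{p_+}{z_+}K(z_+)+\frac{p_-}{z_-}K(z_-)\ge M'K(\tilde z).$$

Multiplying by $y^2$ and integrating shows that the loss is at least $J(\tilde s)$. After truncating the slope again, we conclude that every deterministic rule loses at least $\inf_{\mathcal S}J$.

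*Step 3: Existence of a solution.* A minimizing sequence in $\mathcal S$ has a locally uniformly convergent subsequence whose derivatives converge weak-star. Since $K$ is convex and $s\le z_*\varphi$, the limit $s$ minimizes $J$. Put $R(\varphi)=2\int_\varphi^\infty sK(s')p>0$.

For a bounded measurable set $E$ and $z\in[1,z_*]$, change $s'$ to $s'+\epsilon(z-s')\mathbf 1_E$. Minimality and the convexity of $K$ give, as $\epsilon\downarrow0$,

$$\int_E\big[s^2p\,(K(z)-K(s'))+R\,(z-s')\big]\ge0 .$$

Thus, almost everywhere, $s'$ minimizes $s^2pK(z)+Rz$ over $[1,z_*]$. This minimum is interior, which proves Eq. 6.

*Step 4: The shape of a solution.* Let $s\in\mathcal S$ be any solution of Eq. 6. Then $-K'(s')=Y:=R/(s^2p)$. Inverting $K'$ shows that $s$ is $C^2$ on $(0,\infty)$, with $1<s'<z_*$. Since $Y\to\infty$ at zero, $s'(0+)=1$.

By log-concavity, $H=-sp'/p$ is nondecreasing and tends to infinity. Bounding $\log p$ by its tangent gives $Y\le2/H+2z_*/H^2$ wherever $H>0$. Hence $Y\to0$ and $s'\to z_*$ at infinity.

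Differentiation gives

$$sY'/Y=H-\Theta(s'),\qquad\Theta(z)=2z-\frac{k}{k'},\qquad\Theta'=1+\frac{kk''}{k'^2}>0 .$$

Suppose $Y'>0$ at some point. While $Y$ increases, $s'$ decreases, so $H-\Theta(s')$ cannot fall. Then $Y$ increases forever, contradicting $Y\to0$. Therefore $Y'\le0$ and $s''\ge0$.

*Step 5: Uniqueness.* With $T=\sqrt{1-z^{-2}}$,

$$\frac{zk'}k=\frac{T-c}{T(1-cT)} .$$

The derivative of the right side in $T$ has the sign of $1-2cT+T^2>0$. So $\log K$ is convex as a function of $\log z$ on $[1,z_*]$.

Let $s$ solve Eq. 6, let $\tilde s\in\mathcal S$, and put $\delta=\log(\tilde s/s)$, which is bounded. Then

$$\log(\tilde s'/s')=\delta+\log(1+s\delta'/s')\le(s\delta)'/s' .$$

Combining this with the convexity just proved, $K'(s')<0$ and $\exp X\ge1+X$ gives

$$\big[\tilde s^2K(\tilde s')-s^2K(s')\big]p\ \ge\ 2s^2K(s')p\,\delta+s^2K'(s')p\,(s\delta)'\ =\ -(Rs\delta)' .$$

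The right side integrates to zero, since $Rs$ vanishes at both ends. Thus $J(\tilde s)\ge J(s)$.

Equality forces $\delta'=0$, so $\tilde s$ is a multiple of $s$. The multiple is $1$, because $s'$ approaches both ends of $[1,z_*]$. Every solution of Eq. 6 is therefore the unique minimizer of $J$.

*Step 6: Implementation.* Define $q$ and $a$ by Eq. 7, and extend them oddly. For $\varphi>0$, the lie $l=\varphi-q$ is positive because $s'<z_*$. Also,

$$q'=(s'^2-1+ss'')\Big(\frac{s'}{c\sqrt{s'^2-1}}-1\Big)>0 .$$

Since $q(0)=0$ and $q/\varphi\to1$, the map $q$ is an increasing bijection of $\mathbb R$. Equation 7 therefore defines a rule for every report.

Substitution shows that $e=\varphi-a$ and $l$ satisfy Eq. 12 with $u=s(|\varphi|)^2$. This $u$ is $C^1$, and $u''=2(s'^2+ss'')>2$ away from zero. If type $\varphi+\Delta$ sends the report $q(\varphi)$, with $\Delta\neq0$, it earns

$$(e+\Delta)^2-r(l+\Delta)^2=(1-r)\big[u(\varphi)+u'(\varphi)\Delta+\Delta^2\big]<(1-r)\,u(\varphi+\Delta).$$

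Each type thus strictly prefers its assigned report, and the loss is $\mathbb E e^2=J(s)$.

*Step 7: The comparisons.* Since $s>\varphi$ and $K(s')>1-r$ on $(0,\infty)$, we have $J(s)>(1-r)\sigma^2$.

The linear function with slope $\cosh t$, where $\tanh2t=c$, lies in $\mathcal S$. Its value of $J$ is $\frac14(1+\sqrt{1-r})^2\sigma^2$. It is not the minimizer, by Steps 4 and 5, so the upper bound is strict.

Finally, an affine rule $A(q)=a_0+a_1q$ admits best responses almost surely only if $a_1^2<r$. Its error is then $((1-a_1)\varphi-a_0)/(1-\rho a_1^2)$. The mean square is least at $a_0=0$ and $a_1=1-\sqrt{1-r}$, where it equals the same upper bound. ∎
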